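# Optimal estimation of AUC in a sliding window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area under the ROC curve (AUC) in a sliding window of length $k$ can be estimated within a relative error of $\epsilon/2$ in $O((\log k)/\epsilon)$ time per update (Tatti, 2018). It can even be maintained exactly in $O(\log k)$ time (Tatti, 2022).

In this paper we show that the amortized cost of estimation need not depend on the window length. We give a deterministic comparison-based algorithm with error at most $\frac{\epsilon}{2}\,\mathit{auc}\,(1-\mathit{auc})$. An update takes $O(\log(2/\epsilon))$ amortized time and $O(\log(2/\epsilon)+\log\log k)$ worst-case time. Both bounds are optimal, even for randomized algorithms, until they reach the cost of exact maintenance. More generally, we determine the optimal cost of $m$ consecutive updates, up to a constant factor, for all $k$, $\epsilon$ and $m$. For integer scores, a variant takes constant time per update whenever $\epsilon\ge 1/\mathrm{polylog}\,k$.

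## 1 Introduction

Suppose that a classifier scores a stream of events, and that the true label of each event is revealed afterwards. To notice when the classifier deteriorates, we want to report, after every event, the AUC of the $k$ latest events.

Tatti [1] estimated this value within a relative error of $\epsilon/2$ in $O((\log k)/\epsilon)$ time per update. He later showed [2] that $O(\log k)$ time suffices for the exact value. This raises the question of whether tolerating an error saves any time.

In this paper we determine how much it saves. Let $0<\epsilon\le1$ and $k\ge2$, and define

$$
\tau(m)=\min\Big\{\log k,\ \log\frac2\epsilon+\log\Big(1+\frac{\log k}{m}\Big)\Big\}.
$$

We give a deterministic algorithm, using $O(k)$ memory, with the following properties.

1. Every estimate satisfies $|\widetilde{\mathit{auc}}-\mathit{auc}|\le\frac\epsilon2\,\mathit{auc}\,(1-\mathit{auc})$ (Proposition 1).
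2. Any $m$ consecutive updates take $O(m\,\tau(m))$ time (Proposition 2).
3. It is optimal: every comparison-based algorithm needs $\Omega(m\,\tau(m))$ time, even if it is randomized and only meets the weaker guarantee of [1] (Proposition 4).

Setting $m=1$ and $m\ge\log k$ gives the following comparison.

| | error | amortized time | worst-case time |
|---|---|---|---|
| [1] | $\frac\epsilon2\mathit{auc}$ | $O((\log k)/\epsilon)$ | $O((\log k)/\epsilon)$ |
| [2] | $0$ | $O(\log k)$ | $O(\log k)$ |
| here | $\frac\epsilon2\mathit{auc}(1-\mathit{auc})$ | $O(\log\frac2\epsilon)$ | $O(\log\frac2\epsilon+\log\log k)$ |

Our approach is to divide time into epochs of length $2^i$, and to summarize the points that stay in the window throughout an epoch. Three observations then remove the dependence on $k$:

- (*i*) A short epoch only needs to store small ranks, since large ranks can be read from a longer epoch.
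- (*ii*) Ranks that are negligible compared to the pairs already counted can be ignored, which tells us where to start searching.
- (*iii*) The search is rarely long, because points leave in the order in which they arrive.

Section 2 fixes the notation. Section 3 introduces the data structures, and Section 4 uses them to estimate AUC. We prove the lower bound in Section 5, discuss related work in Section 6, and conclude in Section 7.

## 2 Preliminaries

At time $t=0,1,\ldots$ we receive a point with a score and a positive or negative label. We identify a point with its time, so the window is the integer interval $W_t=(t-k,t]$. Negative times hold unlabeled dummy points, which contribute nothing to degrees or summaries. As in [1], $\mathit{auc}$ is the fraction of positive–negative pairs in $W_t$ in which the positive point has the smaller score, with ties counting as one half. An *update* reads a point and reports an estimate, provided that both labels occur in the window.

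Scores can only be compared. On time stamps and $O(\log k)$-bit integers, arithmetic, bitwise operations and $\lfloor\log\cdot\rfloor$ take constant time. Logarithms are in base 2. Memory is allocated before the stream starts.

**Concordant pairs.** Order the points by score, breaking ties between different labels in favor of a fixed label. A positive and a negative point are *concordant* if the positive one comes first.

We will use sets of points with positive integer weights $w(x)$, where the original points have weight 1. The *degree* $d(x,X)$ is the total weight of the points in $X$ that are concordant with $x$. Define

$$
\langle X,Y\rangle=\sum_{x\in X}w(x)\,d(x,Y)=\langle Y,X\rangle
\quad\text{and}\quad U(X)=\tfrac12\langle X,X\rangle .
$$

Thus $U(X)$ counts the concordant pairs in $X$. For disjoint sets,

$$
U(X\cup Y)=U(X)+U(Y)+\langle X,Y\rangle. \tag{1}
$$

It is enough to maintain a number $\widetilde U_t$ such that

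$$
(1-\epsilon/3)\,U(W_t)\le\widetilde U_t\le U(W_t). \tag{2}
$$

To see this, run the algorithm with both tie-breaking rules, and let $a$ be the sum of the two outputs. Let $a'$ be the corresponding sum for the reversed order of scores. If $A$ is the number of positive–negative pairs, then $a=2A(1-\gamma)\mathit{auc}$ and $a'=2A(1-\gamma')(1-\mathit{auc})$ for some $\gamma,\gamma'\in[0,\epsilon/3]$. The estimate $\widetilde{\mathit{auc}}=a/(a+a')$ then satisfies

$$
|\widetilde{\mathit{auc}}-\mathit{auc}|
=\frac{|\gamma-\gamma'|\,\mathit{auc}\,(1-\mathit{auc})}{(1-\gamma)\mathit{auc}+(1-\gamma')(1-\mathit{auc})}
\le\frac\epsilon2\,\mathit{auc}\,(1-\mathit{auc}). \tag{3}
$$

**The exact method.** Adding or removing a point $x$ changes $U(X)$ by $w(x)d(x,X)$. A balanced search tree with subtree counters provides this degree, so $U(X)$ can be maintained in $O(\log|X|)$ time per change [2]. We will apply this method to small sets.

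**Parameters.** Let $\delta$ be the largest power of two with $\delta\le\epsilon/64$, and set

$$
B=2^b=\delta^{-4},\qquad \eta_i=\delta/i^2,\qquad R_i=2^i/\delta,\qquad \kappa_i=\lfloor k/2^i\rfloor .
$$

Note that $\sum_{i\ge b}\eta_i\le\delta$.

If $k<6B$, then $\log k=O(\log(2/\epsilon))$, and the exact method already achieves our bounds. So assume that $k\ge6B$, and let $h>b$ be the smallest integer with $\kappa_h\le5$.

## 3 Supporting data structures

We first describe what we store, and then how we use it to estimate degrees.

### 3.1 Data structures

**Blocks, cores and hulls.** For each *level* $b\le i\le h$ and each integer $j$ we have a *node* $v=(i,j)$, associated with the interval $I_v=[j2^i,(j+1)2^i)$. We call this interval *block* $j$ when viewing it as a set of points, and *epoch* $j$ when viewing it as a period of time. For $i<h$, the parent of $v$ is $(i+1,\lfloor j/2\rfloor)$.

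Using the blocks of level $i$, define the *core* and the *hull* of $v$ as

$$
C_v=\text{blocks } j-\kappa_i+1,\ldots,j-5,\qquad
H_v=\text{blocks } j-\kappa_i-1,\ldots,j .
$$

The cores of level $h$ are empty. The latest blocks are left out of the core so that we have time to process it in advance.

**Lemma 1.** *Let $v=(i,j)$, and let $t\in I_v$ or $t=j2^i-1$. Then $C_v\subseteq W_t\subseteq H_v$ and $|W_t\setminus C_v|<6\cdot2^i$. If $v$ has a parent $p$, then $C_p\subseteq C_v$, and $D_v=C_v\setminus C_p$ is a union of fewer than 12 blocks of level $i$.*

*Proof.* The first inclusions follow from $\kappa_i2^i\le k<(\kappa_i+1)2^i$. Moreover, $|C_v|\ge(\kappa_i-5)2^i>k-6\cdot2^i$.

Write $J=\lfloor j/2\rfloor$. In blocks of level $i$, the core $C_p$ runs from $2J+2-2\kappa_{i+1}\ge j+1-\kappa_i$ to $2J-9\le j-5$. Hence $C_p\subseteq C_v$. Finally, for $t\in I_v$ we have $|D_v|\le|W_t\setminus C_p|<12\cdot2^i$. ∎

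**Compression.** We store a weighted set $S$ as two arrays: the positive points in increasing order, and the negative points in decreasing order. Each entry holds its cumulative weight. The points concordant with $x$ form a prefix of one array, so binary search gives $d(x,S)$. Merging two sets and computing $U(S)$ both take linear time.

The routine $\mathrm{Compress}(S,\eta,R)$, where $\eta\le1$ and possibly $R=\infty$, processes each array in linear time as follows.

1. If some cumulative weight is at least $R$, lower the first such weight to $R$ and discard all later entries.
2. Keep the first and the last entry. Scanning the array, also keep each entry whose cumulative weight exceeds $1+\eta$ times that of the previous kept entry.
3. Reweight the kept entries so that their cumulative weights do not change.

**Lemma 2.** *The output $S'$ satisfies, for every point $x$,*

$$
\min\{(1-\eta)\,d(x,S),\,R\}\le d(x,S')\le\min\{d(x,S),\,R\}.
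$$

*If $S$ has total weight $c\ge1$, then $S'$ has total weight at most $c$, and $O(1+\eta^{-1}\log\min\{c,R\})$ entries.*

*Proof.* If $d(x,S)\ge R$, then the prefix concordant with $x$ contains the last kept entry, so $d(x,S')=R$. Otherwise, Step 1 does not affect the prefix. If the prefix is not empty, its last entry is either kept, or has a cumulative weight within a factor of $1+\eta$ of the preceding kept entry. This proves the inequalities.

No cumulative weight increases. The kept ones start from at least 1 and, except for the last, grow by a factor of more than $1+\eta$. This proves the remaining claims. ∎

**Summaries.** A node $v$ of level $i$ stores three weighted sets and a number.

- The *block summary* $S_v$. For $i=b$ it is $\mathrm{Compress}(I_v,\eta_b,\infty)$. Otherwise it is $\mathrm{Compress}(S_{v'}\cup S_{v''},\eta_i,\infty)$, where $v'$ and $v''$ are the children of $v$.
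- The *core summary* $T_v$. It is empty for $i=h$. Otherwise, let $p$ be the parent of $v$, and let $E_v$ be the union of the summaries of the level-$i$ blocks forming $D_v$. Then $T_v=\mathrm{Compress}(T_p\cup E_v,\eta_i,R_i)$.
- The *coarse summary* $Q_v$. We obtain it from $T_v$ by rounding the cumulative weights down to multiples of $2^i$, and dropping the entries of zero weight.
- An estimate $u_v\ge0$ of $U(C_v)$, which we define in Section 4.1.

By Lemma 2, the sets $S_v$, $E_v$ and $T_v$ have $O(i^3/\delta)$ entries. This is $O(2^{i/2})$, because $1/\delta\le2^{i/4}$. The set $Q_v$ has at most $2/\delta$ entries.

**Lemma 3.** *For every node $v$ of level $i$ and every point $x$,*

$$
\min\{(1-2\delta)\,d(x,C_v),\,R_i\}\le d(x,T_v)\le\min\{d(x,C_v),\,R_i\}. \tag{4}
$$

*If $i<h$, then also*

$$
(1-\delta)\,d(x,D_v)\le d(x,E_v)\le d(x,D_v). \tag{5}
$$

*Proof.* Degrees add over disjoint unions, and a block summary is compressed once per level. Since $\prod_{i\ge b}(1-\eta_i)\ge1-\delta$, Lemma 2 gives Eq. 5. The upper bound in Eq. 4 then follows by induction from level $h$ downwards.

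We prove the lower bound with $1-2\delta$ replaced by $\alpha_i=(1-\delta)\prod_{l=i}^{h-1}(1-\eta_l)\ge1-2\delta$. It is trivial for $i=h$. For $i<h$, the induction hypothesis and Eq. 5 give

$$
d(x,T_p\cup E_v)\ge\min\{\alpha_{i+1}d(x,C_v),\,R_{i+1}\}.
$$

Now apply Lemma 2, noting that $(1-\eta_i)R_{i+1}\ge R_i$. ∎

### 3.2 Query procedure

Our only query estimates $d(x,C_v)$. We say that $x$ *saturates* a node $v$ of level $i$ if $d(x,T_v)=R_i$. We can test this in constant time by inspecting the last entry of one array. No point saturates a node of level $h$. By Lemma 2, a point that saturates the parent of $v$ also saturates $v$.

Write $v_l$ for the ancestor of $v$ at level $l$, with $v_i=v$. We would like to read the degree at the lowest ancestor that $x$ does not saturate. To shorten the search, we start from the level

$$
f=\max\{i,\ \min\{h,\ \lfloor\log u_v\rfloor-3i\}\},
$$

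where $f=i$ if $u_v=0$.

> **Algorithm 1:** $\mathrm{Degree}(v,x)$, estimates $d(x,C_v)$.
>
> 1. **if** $x$ does not saturate $v$ **then return** $d(x,T_v)$
> 2. **if** $x$ does not saturate $v_f$ **then return** $0$
> 3. find the lowest $l>f$ such that $x$ does not saturate $v_l$, by testing the levels $f+1,f+2,f+4,\ldots$ (capped at $h$), followed by binary search
> 4. **return** $d(x,Q_{v_l})$

**Lemma 4.** *For a node $v$ of level $i$,*

$$
(1-16\delta)\,d(x,C_v)-u_v/4^i\le\mathrm{Degree}(v,x)\le d(x,C_v).
$$

*Proof.* Write $d=d(x,C_v)$. The upper bound follows from Eq. 4, since the cores are nested. If Line 1 returns, Eq. 4 also gives the lower bound.

Otherwise, let $l>i$ be the lowest level such that $x$ does not saturate $v_l$. As $x$ saturates $v_{l-1}$, we have $d\ge R_{l-1}$, that is,

$$
2^l\le2\delta d. \tag{6}
$$

Lemma 1 implies $d(x,C_{v_l})\ge d-6\cdot2^l$. As $x$ does not saturate $v_l$, Eqs. 4 and 6 give

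$$
R_l>d(x,Q_{v_l})\ge(1-2\delta)(d-6\cdot2^l)-2^l\ge(1-16\delta)\,d .
$$

This proves the claim if Line 4 returns. It also shows that $d\le2R_l$.

If Line 2 returns, then $i<l\le f$, and so $2^f\le u_v/8^i$. Since $2/\delta\le2^i$, we get $d\le2R_f\le2^{i+f}\le u_v/4^i$, as needed. ∎

## 4 Estimating AUC in optimal time

We now define the estimate and bound its error. After that we show how to keep it up to date.

### 4.1 Computing the estimate

We grow the cores from level $h$ down to the window, using Eq. 1 at each step. Set $u_v=0$ at level $h$. For a node $v$ with parent $p$, set

$$
u_v=u_p+U(E_v)+\sum_{x\in E_v}w(x)\,\mathrm{Degree}(p,x). \tag{7}
$$

At time $t$, let $v$ be the node of level $b$ with $t\in I_v$. We call $F=W_t\setminus C_v$ the *fringe*, and output

$$
\widetilde U_t=u_v+U(F)+\sum_{x\in F}\mathrm{Degree}(v,x). \tag{8}
$$

**Proposition 1.** *Every node satisfies $(1-18\delta)U(C_v)\le u_v\le U(C_v)$, and at every time $(1-18\delta)U(W_t)\le\widetilde U_t\le U(W_t)$. Consequently,*

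$$
|\widetilde{\mathit{auc}}-\mathit{auc}|\le\frac\epsilon2\,\mathit{auc}\,(1-\mathit{auc}).
$$

*Proof.* Let $v$ be a node whose parent $p$ has level $i$. By Eq. 5 and symmetry, every weighted set $X$ satisfies

$$
(1-\delta)\langle D_v,X\rangle\le\langle E_v,X\rangle\le\langle D_v,X\rangle .
$$

Applying this twice gives $(1-\delta)^2U(D_v)\le U(E_v)\le U(D_v)$. The total weight of $E_v$ is at most $|D_v|<6\cdot2^i$.

By Eq. 1, the increment $G=U(C_v)-U(C_p)$ equals $U(D_v)+\langle D_v,C_p\rangle$. Lemma 4 now yields

$$
(1-17\delta)\,G-6u_p/2^i\le u_v-u_p\le G .
$$

Similarly, for the node $v$ in Eq. 8 and $G=U(W_t)-U(C_v)$, Lemma 4 and $|F|<6\cdot2^b$ yield

$$
(1-17\delta)\,G-6u_v/2^b\le\widetilde U_t-u_v\le G .
$$

Sum these inequalities along the path from level $h$ to $X$, where $X$ is a core or the window. The increments add up to $U(X)$, which proves the upper bounds. Every estimate on the path is thus at most $U(X)$. Hence the subtracted terms add up to at most $12U(X)/B\le\delta U(X)$, which proves the lower bounds.

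Since $18\delta\le\epsilon/3$, Eq. 2 holds, and Eq. 3 follows. ∎

### 4.2 Updating the data structures

During epoch $j$ of level $i$, we carry out the following *job*:

- compute $S_v$ for $v=(i,j-2)$;
- compute $T_v$, $Q_v$ and $u_v$ for $v=(i,j+2)$.

The inputs of the job are ready when the epoch starts. For $i>b$, the first part needs the summaries of the blocks $2j-4$ and $2j-3$ of level $i-1$. These were computed in the epochs $2j-2$ and $2j-1$ of that level. For $i=b$, it needs only points that have already arrived.

The second part needs summaries of level-$i$ blocks with index at most $j-3$, which were computed by the end of epoch $j-1$. It also needs the ancestors of $(i,j+2)$. The parent was computed in epoch $\lfloor j/2\rfloor-1$ of level $i+1$, which ends before time $j2^i$. By induction, the other ancestors were computed earlier still.

Jobs before time 0 involve only dummy points. Their results are empty sets and zeros, and they need not be run.

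*Levels above $b$.* A job of level $i>b$ consists of $O(2^{i/2})$ *operations*, each being a constant-time step or a call to Degree. Let $r=\lfloor i/2\rfloor$. We give level $i$ a *turn* at the times $t\equiv2^r\pmod{2^{r+1}}$. Each of its epochs contains $2^{i-r-1}\ge2^{i/2-1}$ turns, so a constant number of operations per turn completes the job. At most two levels have a turn at any time, and the lowest set bit of $t$ identifies them.

*Level $b$.* Here the job also sorts a block, using a search tree. It consists of $O(B)$ operations, if we also count an $O(\log B)$-time tree access as an operation. We perform a constant number of them in every update.

*The fringe.* We maintain $U(F)$ with the exact method, along with the sum in Eq. 8. Adding or removing a point $x$ costs $O(\log B)$ time and one call $\mathrm{Degree}(v,x)$. At a time $t\in I_v$ we add the point $t$ and remove the point $t-k$. By Lemma 1, neither is in $C_v$.

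Before the epoch of $v=(b,j)$ starts, we need this structure for $W_{jB-1}\setminus C_v$. This set consists of block $j-1$ and fewer than $5B$ older points. We build the structure during epoch $j-1$, adding the arriving point and up to five older points per update. The data of $v$ is available by then, as it was computed in epoch $j-2$.

*Memory.* The record of a node $(i,j)$ is used only during the epochs $j-2,\ldots,j+\kappa_i+5$ of its level. We therefore keep a circular array of $\kappa_i+8$ records per level, which also lets us reach any ancestor in constant time. Including the latest $k+O(B)$ points, the memory is $O\big(k+\sum_{i\le h}(\kappa_i+8)2^{i/2}\big)=O(k)$.

In summary, an update takes $O(\log B)$ time plus a constant number of calls to Degree. By Lemma 1, every call $\mathrm{Degree}(v,x)$ has $x\in H_v$.

### 4.3 Running time

It remains to bound the cost of the calls. Let $\rho(X)=\max_{x\in X}d(x,X)$, with $\rho(\emptyset)=0$. For a node $v$ of level $i$, define

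$$
\Delta_v=\log\frac{\rho(H_v)+2^i}{\rho(C_v)+2^i}.
$$

This quantity appears only in the analysis, for which we extend a finite stream arbitrarily. Note that $0\le\Delta_v=O(\log k)$.

**Lemma 5.** *If $v$ has level $i$ and $x\in H_v$, then $\mathrm{Degree}(v,x)$ takes $O(\log(i/\delta)+\log(2+\Delta_v))$ time.*

*Proof.* Lines 1, 2 and 4 take $O(\log(i/\delta))$ time, and Line 3 takes $O(1+\log(l-f))$ time.

Assume that Line 3 is reached. Then $f<h$, and so $2^f\ge\max\{2^i,\,u_v/(2\cdot8^i)\}$. Proposition 1 gives $u_v\ge U(C_v)/2\ge\rho(C_v)/2$. Hence

$$
2^f\ge(\rho(C_v)+2^i)/8^{i+1}.
$$

On the other hand, Eq. 6 gives $2^l\le d(x,C_v)\le\rho(H_v)$. Thus $l-f\le3i+3+\Delta_v$. ∎

Next we show that $\Delta_v$ is constant on average. The reason is that a point of large degree keeps a large degree in an earlier core or in a later one.

**Lemma 6.** *The sum of $\Delta_v$ over any $n$ consecutive nodes of one level is $O(n+\log k)$.*

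*Proof.* Fix the level $i$, index its nodes by $j$, and write $\kappa=\kappa_i$. For $y\in\{8,16,32,\ldots\}$, call $j$ *$y$-steep* if

$$
\rho(C_j)<y2^i\quad\text{and}\quad\rho(H_j)\ge2y2^i .
$$

A hull has $\kappa+2$ blocks, so a $y$-steep node can exist only if $2y\le\kappa+2$. This leaves $O(\log k)$ values of $y$.

We claim that any $y$ consecutive nodes include at most ten $y$-steep nodes. Assume otherwise, and let $j_1<j_2<j_3$ be the first, the sixth and the eleventh of them. Then $j_2-j_1\ge5$, $j_3-j_2\ge5$ and $j_3-j_1\le y$.

The cores $C_{j_1}$ and $C_{j_3}$ have $\kappa-5\ge2y-7\ge y$ blocks each, and they differ by a shift of at most $y$ blocks. Their union is thus an interval, of which either core misses at most $y$ blocks. The interval runs from block $j_1-\kappa+1\le j_2-\kappa-1$ to block $j_3-5\ge j_2$, so it contains $H_{j_2}$.

Take $x\in H_{j_2}$ with $d(x,H_{j_2})\ge2y2^i$. This point belongs to one of the two cores, and its degree in that core is at least $y2^i$. This contradicts the steepness of $j_1$ or $j_3$, and proves the claim.

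Now write $\rho(C_j)=a2^i$ and $\rho(H_j)=c2^i$, so that $\Delta_j=\log\frac{c+1}{a+1}$. If $\Delta_j>5$, then $c>1$, and $j$ is $y$-steep for every power of two $y$ with $4(a+1)<y\le(c+1)/4$. Thus every node $j$ is $y$-steep for at least $\Delta_j-5$ values of $y$. By the claim,

$$
\sum_j\Delta_j\le5n+\sum_y10\,(n/y+1)=O(n+\log k).\qquad∎
$$

**Proposition 2.** *Any $m$ consecutive updates take $O(m\,\tau(m))$ time.*

*Proof.* Write $L=\log(1+(\log k)/m)$. Since $k\ge6B$, we have $b+L=O(\tau(m))$. The work outside the calls to Degree takes $O(mb)$ time.

Let $r_0$ be the smallest integer with $2^{r_0}\ge m$. At most one of the $m$ times is divisible by $2^{r_0}$. By Lemma 5, that update costs $O(b+\log\log k)$. This is within the bound, as $\log\log k\le\log m+L$.

In the other updates, a level $i>b$ has a turn only if $r=\lfloor i/2\rfloor$ satisfies $2^r<m$. It then has at most $m/2^{r+1}+1=O(m2^{-i/2})$ turns. A job of level $i$ calls Degree on nodes of level $i+1$, and the fringe calls it on nodes of level $b$. So in these updates the number of calls on nodes of level $i$ is at most

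$$
N_i=c\,m\,2^{-(i-b)/2},
$$

where $c\ge1$ is an absolute constant.

A node $(i,j)$ receives $O(2^i)$ calls in total, all during the epochs $j-1$ and $j$ of level $i$. Our calls on level $i$ thus involve $O(1+m/2^i)$ consecutive nodes. By Lemma 6, the sum of $\Delta_v$ over these calls is at most some $\Lambda_i=O(m+2^i\log k)$.

The logarithm is concave, and $n\log(2+\Lambda_i/n)$ increases with $n$. Hence Lemma 5 bounds the cost of these calls by

$$
O\big(N_i\log(i/\delta)+N_i\log(2+\Lambda_i/N_i)\big)=O\big(N_i\,(i+L)\big).
$$

Here we used $1/\delta\le2^{i/4}$ and $\Lambda_i/N_i=O(2^{3i/2+L})$. As $N_i$ decreases geometrically, the sum over $i\ge b$ is $O(m(b+L))$. ∎

### 4.4 Weighted points and integer scores

A simpler variant of the algorithm covers two further settings. The first, where a pair counts with the product of the weights of its points, was raised in the conclusion of [1].

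For the second, we use a result of Pătraşcu and Thorup [3]. On a word RAM with word length $\omega\ge\log n$, a set of $n$ words can be maintained deterministically in $O(n)$ space, with insertion, deletion, rank and select taking $O(1+\log n/\log\omega)$ time.

**Proposition 3.** *The guarantee of Eq. 3 can be maintained*

1. *in $O(\log(2/\epsilon)+\log\log(kM))$ time for each update, if the points have weights in $\{1,\ldots,M\}$ and operations on $O(\log(kM))$-bit integers take constant time;*
2. *in $O(1+\log(1/\epsilon)/\log\omega)$ time for each update, if the points are unweighted and the scores are words on a word RAM with $\omega\ge\log k$.*

*Proof.* Set $R_i=\infty$ for all $i$. Let $b$ be the smallest integer with $2^{b/4}\ge\log(kM)/\delta$, where $M=1$ in the second case, and let $B=2^b$. As before, we use the exact method if $k<6B$.

No point saturates a node, so Degree always returns on Line 1. Lemma 3 holds unchanged, and Lemma 4 holds without the additive term. The proof of Proposition 1 used unit weights only to bound this term, so the error guarantee remains valid.

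The summaries of level $i$ now have $O(i^2\log(kM)/\delta)=O(i^22^{i/4})$ entries, and a call to Degree takes $O(i)$ time. Apart from sorting at level $b$, a whole job therefore takes $O(2^{i/2})$ constant-time steps, which we spread evenly over its turns. What remains in each update is a constant number of searches and tree accesses on sets of size $O(B)$. This proves the first claim.

For the second claim, replace the search trees with the structure of [3]. Make the keys distinct by appending the label and the time modulo $2k$. The keys then have $O(\omega)$ bits, which costs only a constant factor. Insertion and select sort a block, and rank gives the degrees in the exact method.

A job of level $b$ also inserts the two arrays of $T_v$ into such structures, using $O(B)$ operations. A call to Degree from the fringe is then a rank query and an array access. Each update takes $O(1+\log B/\log\omega)$ time, and $\log B=O(\log(2/\epsilon)+\log\omega)$. ∎

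## 5 Lower bound

We now return to unweighted points and comparisons, and show that Proposition 2 cannot be improved. Call a possibly randomized algorithm *accurate* if, on every stream, each output satisfies $|\widetilde{\mathit{auc}}-\mathit{auc}|\le\epsilon\,\mathit{auc}/2$ with probability at least $2/3$.

**Lemma 7.** *Consider a random stream with fixed labels and no ties between different labels, consisting of a fixed prefix and $m$ further points. Let $U_1,\ldots,U_n$ be the values of $U(W_t)$ at $n$ fixed times among the last $m$, at which both labels are present. Assume that, given $U_1,\ldots,U_{j-1}$, the value $U_j$ is uniform over $q\ge8$ numbers $z$ whose intervals $[(1-\epsilon/2)z,(1+\epsilon/2)z]$ are disjoint. Then an accurate algorithm makes $\Omega(n\log q)$ expected comparisons in the last $m$ updates.*

*Proof.* Let $\xi$ be the random bits of the algorithm, and let $Z$ be the sequence of outcomes of the comparisons in the last $m$ updates. Together they determine the outputs. The labels are fixed, so from $\xi$, $Z$ and $U_1,\ldots,U_{j-1}$ we can recover $U_j$ with probability at least $2/3$.

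By Fano's inequality [4], the entropy of $U_j$ given these variables is at most $1+\frac13\log q$. The entropy of $(U_1,\ldots,U_n)$ given $\xi$ is $n\log q$. By the chain rule, the entropy of $Z$ given $\xi$ is at least

$$
n\big(\tfrac23\log q-1\big)\ge\tfrac n3\log q .
$$

For a fixed $\xi$, the possible values of $Z$ form a prefix-free ternary code. The expected length of $Z$ is thus at least $(n\log q)/(3\log3)$. ∎

**Proposition 4.** *For all $k\ge2$, $0<\epsilon\le1$ and $m\ge1$, every accurate comparison-based algorithm needs $\Omega(m\,\tau(m))$ expected time for some $m$ consecutive updates of some stream.*

*Proof.* The updates trivially take $\Omega(m)$ time. We give two constructions. In both we may assume that $q\ge8$, as otherwise the trivial bound already gives the stated conclusion.

*Dependence on $\epsilon$.* Let $q=\lfloor\min\{\epsilon^{-1/2},k/2\}\rfloor$. The stream consists of rounds $a=0,1,\ldots$. Round $a$ begins with $k$ positive points with scores $ak+1,\ldots,ak+k$. It continues with $\lfloor k/2\rfloor$ negative points. The $j$th of them has score $ak+j+r_j+\frac12$, where $r_j$ is drawn independently and uniformly from $\{1,\ldots,q\}$.

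When the $j$th negative point has arrived, the window holds the last $k-j$ positive points and the first $j$ negative points of the round. Hence

$$
U(W_t)=\sum_{l\le j}\max\{l+r_l-j,\,0\}\le q(q+1)/2<1/\epsilon .
$$

The intervals in Lemma 7 thus have radius less than $1/2$, and are disjoint. The earlier values of $U$ determine the earlier draws, and the current value is $r_j$ plus a function of those draws.

Take the first $k$ points as the prefix. At least a quarter of the next $m$ points are negative, so Lemma 7 gives a bound of $\Omega(m\log q)=\Omega(m\min\{\log k,\log(2/\epsilon)\})$.

*Dependence on $k$.* Let $q=\lfloor(\log_4\lfloor k/2\rfloor)/m\rfloor$. The prefix has $\lceil k/2\rceil$ positive points with score $k$, followed by positive points with scores $1,\ldots,\lfloor k/2\rfloor$.

Set $U_0=0$. For $j=1,\ldots,m$, draw $U_j$ independently and uniformly from $\{4^{(j-1)q+1},4^{(j-1)q+2},\ldots,4^{jq}\}$, and append a negative point with score $U_j-U_{j-1}+\frac12$.

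Since $m\le k/2$, only points with score $k$ leave the window, and these belong to no concordant pair. So after the $j$th negative point there are exactly $U_j$ concordant pairs. The intervals around distinct powers of 4 are disjoint. Lemma 7 gives a bound of $\Omega(m\log q)=\Omega(m\log(1+(\log k)/m))$.

The larger of the two bounds is $\Omega(m\,\tau(m))$. It holds on average over a random stream, and therefore for some fixed stream. ∎

## 6 Related work

The closest works are the two papers by Tatti. The geometric grouping of cumulative counts in Compress, and the idea of also estimating $1-\mathit{auc}$, come from [1]. The exact method is from [2]. We improve on its running time whenever $\epsilon=k^{-o(1)}$, and Proposition 4 shows that it is optimal among comparison-based methods when $\epsilon=k^{-\Omega(1)}$. Earlier, Brzezinski and Stefanowski [5] proposed monitoring AUC in a sliding window, with $O(k)$ time per update.

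Our block summaries follow the merge-and-prune technique for quantiles. Zhang and Wang [6] used it for relative rank errors, and Arasu and Manku [7] summarized dyadic blocks of a sliding window. Summable errors across levels appear, for example, in the work of Bagchi et al. [8]. Using known deletion times to organize points into nested sets goes back to Dobkin and Suri [9]. Rebuilding in the background [10] and exponential search [11] are also classical. What we add is the capped core summaries with the query of Algorithm 1, the analysis of that query through Lemma 6, and the matching lower bound.

Counting concordant pairs is related to counting inversions. Gupta and Zane [12] used relative-error quantiles to estimate inversions in a stream without deletions. Andersson and Petersson [13] showed that approximate positions in a list are cheaper to maintain than exact ones, when the place of each insertion is given. Chan and Pătraşcu [14] approximated the number of inversions of a static permutation in linear time. Hu, van Melkebeek and Morgan [15] proved comparison lower bounds for computing the Mann–Whitney statistic exactly on static data.

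## 7 Concluding remarks

We showed that, in the comparison model, the optimal cost of $m$ consecutive updates of an AUC estimate is $\Theta(m\,\tau(m))$. For a fixed $\epsilon$, this is constant amortized time and $\Theta(\log\log k)$ worst-case time.

The results are asymptotic. We chose the constants to keep the proofs short, and with $B=\delta^{-4}$ the algorithm departs from the exact method only for very long windows. We have not evaluated it experimentally.

Unlike the methods in [1, 2], our algorithm requires that points leave in the order of arrival. Some such restriction is necessary. With arbitrary deletions, we could fix positive points with scores $1,\ldots,k$, and repeatedly add and remove a negative point whose degree is a random power of 4. The argument of Lemma 7 then gives an amortized bound of $\Omega(\log\log k)$. Finding the optimal cost under arbitrary deletions is a natural next question.
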